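\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\left\langle #1\, , \,#2\right\rangle}
\newcommand{\cj}[1]{\overline{#1}}
\newcommand{\bc}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}_N}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Convergence of generalized Walsh series]{Carleson's theorem for almost every generalized Walsh basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C10, 42C40, 60G42}

\begin{abstract}
Every $N\times N$ unitary matrix $A$ with constant first row generates a generalized Walsh basis of $L^2[0,1]$. We prove that, for each $f\in L^2[0,1]$, the generalized Walsh series of $f$ converges almost everywhere for almost every $A$. The exponent $2$ cannot be lowered. The main tools are an uncertainty principle between two generalized Walsh bases and a quantity which decreases along the fast Walsh transform. We also show that $\sqrt{\log n}$ is a Weyl multiplier for every generalized Walsh basis. If the matrix may change from digit to digit, then Carleson's theorem fails, even for continuous functions, and the exact Weyl multiplier for this larger class is $\log n$.
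\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Walsh series of a square integrable function converges almost everywhere. This analog of Carleson's theorem \cite{Car} is due to Billard \cite{Bil}. It was extended to bounded Vilenkin systems by Gosselin \cite{Gos} and to product systems with unimodular factors by Schipp \cite{Sch76}; see also the survey \cite{Sch04}. In these systems all the basis functions have modulus one.

Dutkay, Picioroaga and Song \cite{DPSo} used representations of the Cuntz algebra to associate an orthonormal basis (ONB) of $L^2[0,1]$ to any $N\times N$ unitary matrix $A$ with constant first row. Dutkay, Picioroaga and Silvestrov \cite{DPSi} found a fast transform, a change of basis formula and an uncertainty principle for these generalized Walsh bases. They also proposed to fix a signal and to compare its expansions as $A$ varies. A basic question is then for which $A$ the expansion converges to the signal.

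Dutkay and Picioroaga \cite{DP} showed that the partial sums of order $N^p$ form a martingale, and observed numerically that the other partial sums behave erratically. The account in the recent survey \cite[Section 13.11]{Epi} is also limited to the sums of order $N^p$. The difficulty is that, unless $\sqrt NA$ is a Hadamard matrix, the basis is not uniformly bounded. Recall that a nondecreasing sequence $\lambda(n)\ge0$ is a {\it Weyl multiplier} for an ONB $\{\phi_n\}$ if $\sum c_n\phi_n$ converges a.e.\ whenever $\sum|c_n|^2\lambda(n)<\infty$. To our knowledge, the best result for a general $A$ has been the Menshov--Rademacher multiplier $\log^2n$, which is valid for every ONB, see \cite{KS}.

Our main result, Theorem \ref{thmain}, is that {\it for each $f\in L^2[0,1]$ the generalized Walsh series of $f$ converges a.e.\ for almost every $A$.} In fact, apart from an explicit null set of degenerate matrices, divergence can occur only if a row of $A$ lies in a subset of projective space of Hausdorff dimension at most one. This subset depends on $f$. We do not decide whether it can be taken to be empty.

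In Section \ref{s2} we find a quantity which decreases along the fast transform. It shows that $\log n$ is a Weyl multiplier even when a different matrix is used at each digit. In Section \ref{s3} we lower this to $\sqrt{\log n}$ for every fixed matrix. In Section \ref{s4} we prove an uncertainty principle between two generalized Walsh bases, and in Section \ref{s5} we deduce the main theorem. Section \ref{s6} contains two counterexamples. The first is a single function, in $L^r$ for all $r<2$, whose series diverges a.e.\ for almost every $A$. The second is a continuous function whose series diverges a.e.\ for a convergent sequence of matrices; it shows that the multiplier in Section \ref{s2} is exact.

We use the linearization of Kolmogorov and Seliverstov and the tiles of the Walsh phase plane, see \cite{Thi}. The telescoping arguments are of Bellman function type; a different monotone quantity on tiles appears in \cite{MTT}. The use of independent copies in Section \ref{s6} follows an idea of Stein \cite{Ste}.

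Here is the construction of the bases. Let $\U$ be the set of unitary matrices $A=(a_{il})_{i,l=0}^{N-1}$ with $a_{0l}=1/\sqrt N$ for all $l$. It is a copy of $U(N-1)$ and carries the Haar measure. The rows of $A$ are denoted by $a_0,\dots,a_{N-1}$. For $x=\sum_{k\ge1}x_kN^{-k}$ in $[0,1)$ and $n=\sum_{k\geq1}n_kN^{k-1}$, written in base $N$, let
\begin{equation}\label{eqW}
W_n^A(x)=\prod_{k\ge1}\sqrt N\,a_{n_kx_k}.
\end{equation}
We usually omit $A$ from the notation, and we put
$$S_nf=\sum_{m<n}\ip{f}{W_m}W_m,\qquad S_p^*f=\max_{1\le n\le N^p}|S_nf|.$$
Let $V_p$ be the space of functions which depend only on $x_1,\dots,x_p$.

\begin{theorem}\label{thonb}\cite{DPSo,DP}
The functions $W_n$, $n\ge0$, form an ONB of $L^2[0,1]$, and $S_{N^p}$ is the conditional expectation onto $V_p$. In particular $S_{N^p}f\to f$ a.e.\ for $f\in L^1[0,1]$.
\end{theorem}

One can also take the $k$-th factor in \eqref{eqW} from a matrix $A_k\in\U$. Theorem \ref{thonb} remains true, because $A_1\otimes\dots\otimes A_p$ is unitary. We call this the basis associated to the sequence $(A_k)$.

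\section{The fast transform and the partial sums}\label{s2}

In this section the matrix may depend on the digit. It is understood that an entry attached to the $k$-th digit is taken from $A_k$.

\begin{definition}
A {\it tile} of level $q\ge0$ is a pair $\tau=(y|\omega)$, where $y=y_1\dots y_q$ is a word of digits and $\omega=n_{q+1}n_{q+2}\dots$ is a sequence of digits, finitely many of them nonzero. Its function is
$$w_\tau(x)=\prod_{k\le q}\sqrt N\,\delta_{x_k,y_k}\prod_{k>q}\sqrt N\,a_{n_kx_k}.$$
A {\it butterfly} $b=(y*\omega)$ of level $q=|y|$ consists of the tiles $b_i=(y|i\omega)$ of level $q$ and the tiles $b^l=(yl|\omega)$ of level $q+1$, where $0\le i,l<N$.
\end{definition}

The functions $w_{b^l}$ have disjoint supports, and
\begin{equation}\label{eqbut}
w_{b_i}=\sum_la_{il}w_{b^l}.
\end{equation}
Fix $p\ge1$. In Sections \ref{s2} and \ref{s3} we use only tiles with $q\le p$ and $n_k=0$ for $k>p$, and butterflies made of such tiles. The tiles of each level give an ONB of $V_p$. The numbers
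$$F_\tau=\ip{f}{w_\tau}$$
are the intermediate values in the fast transform of \cite[Section 4]{DPSi}, which runs from level $p$ to level $0$. A tile of level less than $p$ has the form $b_i$ in exactly one way, and a tile of positive level has the form $b^l$ in exactly one way. Hence, for any numbers $\Phi_\tau\ge0$,
\begin{equation}\label{eqtel}
\sum_b\Big(\sum_l\Phi_{b^l}-\sum_i\Phi_{b_i}\Big)\le\sum_{\tau\text{ of level }p}\Phi_\tau.
\end{equation}

Choose a measurable $\xi:[0,1)\to\{0,\dots,N^p-1\}$ such that $S_p^*f(x)=|S_{\xi(x)+1}f(x)|$, and let $\xi_k(x)$ be the digits of $\xi(x)$. Then
\begin{equation}\label{eqlin}
S_p^*f\le|S_{N^p}f|+|Tf|,\qquad Tf(x):=\sum_{\xi(x)<n<N^p}\ip{f}{W_n}W_n(x).
\end{equation}
For $\tau=(y|\omega)$ of level $q$ let
$$E_\tau=\{x:\ x_1\dots x_q=y,\ \ \xi_{q+1}(x)\xi_{q+2}(x)\ldots=\omega\}.$$
At each level these sets partition $[0,1)$, and $\bigcup_jE_{b_j}=\bigcup_lE_{b^l}=:E_b$.

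\begin{proposition}\label{prT}
We have
\begin{equation}\label{eqT}
Tf=\sum_b\sum_{j<i}F_{b_i}w_{b_i}\chi_{E_{b_j}}.
\end{equation}
\end{proposition}

\begin{proof}
Group the integers $n>\xi(x)$ according to the highest position $q+1$ at which $n$ differs from $\xi(x)$, and the digit $i>\xi_{q+1}(x)$ of $n$ at that position. Let $\omega=\xi_{q+2}(x)\xi_{q+3}(x)\dots$. In such a group the digits $n_1,\dots,n_q$ are free, so the $W_n$ span the same space as the functions $w_{(y|i\omega)}$, $|y|=q$. Of these, only the one with $y=x_1\dots x_q$ can be nonzero at $x$.
\end{proof}

We test \eqref{eqT} against $g\in L^2[0,1]$. Put
$$G_\tau=\int_{E_\tau}g\,\cj{w_\tau},\qquad H_\tau=\int_{E_\tau}|g\,w_\tau|,\qquad Q_\tau=|G_\tau|^2+H_\tau^2.$$
For a butterfly $b$ define vectors $\gamma_j,\eta_j\in\bc^N$, depending on $b$, by
$$\gamma_{jl}=\int_{E_{b_j}\cap E_{b^l}}g\,\cj{w_{b^l}},\qquad \eta_{jl}=\int_{E_{b_j}\cap E_{b^l}}|g\,w_{b^l}|.$$
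Write $|a_j|$ for the unit vector $(|a_{jl}|)_l$. By \eqref{eqbut},
\begin{equation}\label{eqGH}
G_{b^l}=\sum_j\gamma_{jl},\quad H_{b^l}=\sum_j\eta_{jl},\quad G_{b_j}=\ip{\gamma_j}{a_j},\quad H_{b_j}=\ip{\eta_j}{|a_j|}.
\end{equation}
The {\it defect} $D_b\ge0$ of the butterfly is defined by
$$D_b^2=\sum_j\Big(\|\gamma_j-G_{b_j}a_j\|^2+\big\|\eta_j-H_{b_j}|a_j|\big\|^2\Big).$$
We have $\int_{E_{b_j}}w_{b_i}\cj g=\ip{a_i}{\gamma_j}$, and $a_i\perp a_j$ for $i\ne j$. Therefore, for all scalars $c_i$,
\begin{equation}\label{eqdual}
\Big|\Big\langle\sum_{j<i}c_iw_{b_i}\chi_{E_{b_j}}\,,\,g\Big\rangle\Big|=\Big|\sum_{j<i}c_i\ip{a_i}{\gamma_j}\Big|\le\sqrt N\,D_b\Big(\sum_i|c_i|^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lemQ}
For every butterfly,
\begin{equation}\label{eqQ}
D_b^2\le\sum_lQ_{b^l}-\sum_jQ_{b_j}.
\end{equation}
Consequently $\sum_bD_b^2\le2\|g\|_2^2$.
\end{lemma}

\begin{proof}
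By \eqref{eqGH} and the Pythagorean theorem,
\begin{equation}\label{eqpyth}
D_b^2+\sum_jQ_{b_j}=\sum_{j,l}\big(|\gamma_{jl}|^2+\eta_{jl}^2\big).
\end{equation}
Since $|\gamma_{jl}|\le\eta_{jl}$, we have for each $l$
$$Q_{b^l}-\sum_j\big(|\gamma_{jl}|^2+\eta_{jl}^2\big)=2\sum_{j<j'}\big(\re\gamma_{jl}\cj{\gamma_{j'l}}+\eta_{jl}\eta_{j'l}\big)\ge0.$$
This proves \eqref{eqQ}. Now use \eqref{eqtel} and $Q_\tau\le2\int_{E_\tau}|g|^2$.
\end{proof}

We obtain the analog of the Kolmogorov--Seliverstov--Plessner theorem.

\begin{theorem}\label{thlog}
For the basis associated to any sequence in $\U$,
$$\|S_p^*f\|_2\le\big(1+\sqrt{2Np}\,\big)\|f\|_2,$$
and $\log n$ is a Weyl multiplier.
\end{theorem}

\begin{proof}
There are $p$ levels of butterflies, so $\sum_b\sum_i|F_{b_i}|^2\le p\|f\|_2^2$. By \eqref{eqT}, \eqref{eqdual} and Lemma \ref{lemQ}, $|\ip{Tf}{g}|\le\sqrt{2Np}\,\|f\|_2\|g\|_2$. The inequality follows from \eqref{eqlin}.

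Let $f_p=S_{N^p}f-S_{N^{p-1}}f$. For $N^{p-1}\le n\le N^p$ we have
\begin{equation}\label{eqblock}
|S_nf-S_{N^{p-1}}f|\le S_p^*f_p.
\end{equation}
If $\sum_pp\|f_p\|_2^2<\infty$, then $\sum_p\|S_p^*f_p\|_2^2<\infty$. Thus $S_p^*f_p\to0$ a.e., and Theorem \ref{thonb} gives $S_nf\to f$ a.e.
\end{proof}

\section{A maximal inequality for every generalized Walsh basis}\label{s3}

We return to a single matrix $A\in\U$. The letter $C$ denotes constants which depend only on $A$.

\begin{theorem}\label{thquarter}
For every $A\in\U$, $f\in L^2[0,1]$, $p\ge1$ and $t>0$,
$$|\{S_p^*f>t\}|\le\frac{C\sqrt p}{t^2}\,\|f\|_2^2.$$
The sequence $\sqrt{\log n}$ is a Weyl multiplier for every generalized Walsh basis.
\end{theorem}

\begin{definition}
A row of $A$ is {\it flat} if its nonzero entries have the same modulus. For a tile $\tau=(y|\omega)$ or a butterfly $b=(y*\omega)$, we denote by $z(\tau)$ or $z(b)$ the number of terms $i$ of $\omega$ for which $a_i$ is not flat.
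\end{definition}

Rows which are not flat spread the values of $|w_\tau|$ over many scales. This improves Lemma \ref{lemQ} for bounded $g$.

\begin{lemma}\label{lemgain}
If $|g|\le\chi_\Omega$, then for every integer $k\ge0$
$$\sum_{z(b)\ge k}D_b^2\le\frac{C\,|\Omega|}{\sqrt{1+k}}.$$
If none of $a_1,\dots,a_{N-1}$ is flat, the same constant works in a neighborhood of $A$.
\end{lemma}

\begin{proof}
The case $k=0$ is Lemma \ref{lemQ}, so let $k\ge1$. For a real random variable put $\mathcal Q(X,h)=\sup_sP(s\le X\le s+h)$. The Kolmogorov--Rogozin inequality \cite{Rog} states that, for independent $X_m$ and an absolute constant $C_0$,
$$\mathcal Q\Big(\sum X_m,h\Big)\le C_0\Big(\sum\big(1-\mathcal Q(X_m,h)\big)\Big)^{-1/2}.$$
Choose $h,\beta>0$ such that each non-flat row has two entries with squared moduli at least $\beta$ and with ratio of moduli greater than $e^h$. Under the last hypothesis of the lemma, this choice can be made uniformly near $A$.

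Let $z(\tau)=k$. The digits of $x$ are independent under the probability measure $|w_\tau|^2dx$. So $\log|w_\tau|$ is a sum of independent variables, $k$ of which have $\mathcal Q(\cdot,h)\le1-\beta$. Hence
$$\int_{\{t<|w_\tau|\le2t\}}|w_\tau|^2\le Ck^{-1/2},\quad(t>0).$$
Summing a geometric series gives $|\{|w_\tau|>t\}|\le Ck^{-1/2}t^{-2}$. Therefore
$$H_\tau\le\int_0^\infty\min\big(|\Omega\cap E_\tau|,\,Ck^{-1/2}t^{-2}\big)\,dt,\quad\mbox{so}\quad Q_\tau\le Ck^{-1/2}|\Omega\cap E_\tau|.$$

Now sum \eqref{eqQ} over the butterflies with $z(b)\ge k$. The only positive terms that do not cancel belong to tiles $\tau=b'_j$ with $z(b')=k-1$ and $z(\tau)=k$. Their sets $E_\tau$ are disjoint, because for $x\in E_\tau$ the level of $\tau$ is determined by the position of the $k$-th highest non-flat digit of $\xi(x)$. The lemma follows.
\end{proof}

Two more lemmas are needed to deal with flat rows. Say that two distinct rows {\it meet} if their supports intersect, and put
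$$e_b=\max\big\{\min(|F_{b_i}|,|F_{b_{i'}}|):\ a_i\mbox{ and }a_{i'}\mbox{ meet}\big\}.$$
In both proofs we write $v_l=F_{b^l}$ and $c_i=F_{b_i}$ for a fixed butterfly $b$. By \eqref{eqbut}, $v=\sum_ic_ia_i$.

\begin{lemma}\label{leme}
$|\ip{Tf}{g}|\le2\|f\|_2\|g\|_2+C\sum_be_bD_b$.
\end{lemma}

\begin{proof}
Let $\alpha$ be the least modulus of a nonzero entry of $A$. Fix $b$ and $j$, and put
$$I=\{i\ne j:\ |c_i|>6Ne_b/\alpha\},\qquad u=\sum_{i\notin I,\ i\ne j}c_ia_i.$$
Choose unimodular $\zeta,\zeta_l$ with $\zeta c_j=|c_j|$ and $\zeta_la_{jl}=|a_{jl}|$, and let $u_l'=\re(\zeta\zeta_lu_l)$. Then $\|u'\|\le Ce_b$ and $\ip{u'}{|a_j|}=\re\zeta\ip{u}{a_j}=0$. Hence $|\ip{u'}{\eta_j}|\le Ce_bD_b$. We claim that, for each $l$,
\begin{equation}\label{eqclaim}
\frac12\sum_{i\in I}|c_ia_{il}|\le|v_l|-|c_ja_{jl}|-u_l'.
\end{equation}
If the left side is zero, then $v_l=c_ja_{jl}+u_l$, and \eqref{eqclaim} says that $|v_l|\ge\re(\zeta\zeta_lv_l)$. Otherwise take $i\in I$ with $a_{il}\ne0$. Any other row $a_{i'}$ with $a_{i'l}\ne0$ meets $a_i$, so $|c_{i'}|\le e_b$. The sum on the left thus has one nonzero term, which exceeds $6Ne_b$, and the right side is at least $|c_ia_{il}|-3Ne_b$. This proves \eqref{eqclaim}.

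Multiply \eqref{eqclaim} by $2\eta_{jl}$ and sum over $l$. Since $|\gamma_{jl}|\le\eta_{jl}$, this bounds $\sum_{i\in I}|c_i\ip{a_i}{\gamma_j}|$. Each remaining $i\ne j$ has $|c_i\ip{a_i}{\gamma_j}|\le Ce_bD_b$. Thus
$$\sum_{i\ne j}|c_i\ip{a_i}{\gamma_j}|\le2\Big(\sum_l|F_{b^l}|\eta_{jl}-|F_{b_j}|H_{b_j}\Big)+Ce_bD_b.$$
Sum over $j$ and $b$, and apply \eqref{eqtel} to $\Phi_\tau=|F_\tau|H_\tau$. The sum of these numbers at level $p$ is at most $\|f\|_2\|g\|_2$.
\end{proof}

Let $d_i$ be the number of nonzero entries of $a_i$, and let $r_\tau$ be the square root of the measure of the support of $w_\tau$. The numbers $r_{b^l}$ have a common value $r_b$, and $r_{b_i}=\sqrt{d_i}\,r_b$.

\begin{lemma}\label{lemcount}
For every $t>0$,
$$\sum_{t\le e_b/r_b\le2t}e_b^2\le C\|f\|_2^2.$$
\end{lemma}

\begin{proof}
For $u\in\bc^N$ with all $|u_l|\le1$ put $\delta_i(u)=\sqrt{d_i}-|\ip{u}{a_i}|$. By Cauchy--Schwarz $\delta_i(u)\ge0$. If $\delta_i(u)=0$, then on the support of $a_i$ the vector $u$ is unimodular and proportional to $a_i$. This cannot hold for two rows which meet, since they would not be orthogonal. By compactness there is $\delta>0$ such that $\delta_i(u)^2+\delta_{i'}(u)^2\ge\delta$ whenever $a_i$ and $a_{i'}$ meet.

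Let $s=t/\sqrt N$ and $\Phi_\tau=(|F_\tau|-sr_\tau)_+^2$. Given $b$, let $u_l$ be the point of the closed unit disc nearest to $v_l/(sr_b)$. Then
\begin{align*}
\sum_l\Phi_{b^l}&=\|v-sr_bu\|^2=\sum_i|c_i-sr_b\ip{u}{a_i}|^2\\
&\ge\sum_i\big(|c_i|-sr_{b_i}+sr_b\delta_i(u)\big)_+^2\ge\sum_i\Phi_{b_i}+s^2r_b^2\sum_{|c_i|\ge sr_{b_i}}\delta_i(u)^2.
\end{align*}
If $e_b\ge tr_b$, the last sum includes two rows which meet, so it is at least $\delta$. By \eqref{eqtel},
$$\delta s^2\sum_{e_b\ge tr_b}r_b^2\le\|f\|_2^2,$$
and this implies the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thquarter}]
We show that
\begin{equation}\label{eqweak}
|\ip{Tf}{g}|\le Cp^{1/4}\|f\|_2|\Omega|^{1/2},\quad(|g|\le\chi_\Omega).
\end{equation}
Taking $\Omega=\{|Tf|>t\}$ and using \eqref{eqlin} then gives the inequality in the theorem. By homogeneity we may assume $\|f\|_2^2=|\Omega|$. By Lemma \ref{leme} it is enough to prove that $\sum_be_bD_b\le Cp^{1/4}|\Omega|$.

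We have $\|w_\tau\|_1\le r_\tau$. Also $r_\tau\|w_\tau\|_\infty\le N^{z(\tau)/2}$, because $\sqrt{d_i}\max_l|a_{il}|$ equals $1$ for a flat row and is always at most $\sqrt N$. So \eqref{eqpyth} gives
$$D_b\le\sqrt2\sum_lH_{b^l}\le\sqrt2\min\Big(Nr_b,\ \frac{N^{z(b)/2}}{r_b}|\Omega\cap E_b|\Big).$$
By the first bound, the butterflies with $e_b/r_b\ge p$ contribute at most $Cp^{-1}\sum_be_b^2\le C|\Omega|$. By the second, those with $e_b/r_b\le N^{-z(b)/2}/p$ contribute at most $Cp^{-1}\sum_b|\Omega\cap E_b|=C|\Omega|$.

Divide the other butterflies into groups $K\le z(b)+1<2K$, where $K\le p$ is a power of $2$. In one group $N^{-K}/p\le e_b/r_b\le p$, so Lemmas \ref{lemcount} and \ref{lemgain} give
$$\sum e_b^2\le C(K+\log p)|\Omega|,\qquad\sum D_b^2\le CK^{-1/2}|\Omega|.$$
Together the groups contribute at most
$$C|\Omega|\sum_K\big(K^{1/4}+K^{-1/4}\sqrt{\log p}\,\big)\le Cp^{1/4}|\Omega|.$$
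This proves \eqref{eqweak}.

Finally, suppose $\sum_p\sqrt p\,\|f_p\|_2^2<\infty$, with $f_p$ as in \eqref{eqblock}. Then $\sum_p|\{S_p^*f_p>t\}|<\infty$ for each $t>0$. Hence $S_p^*f_p\to0$ a.e., and $S_nf\to f$ a.e.
\end{proof}

\section{An uncertainty principle for two generalized Walsh bases}\label{s4}

The change of basis between the systems of $A$ and $A'$ is a tensor power of $A'A^*$ \cite[Section 3]{DPSi}. An uncertainty principle of Donoho--Stark type, as in \cite[Section 5]{DPSi}, involves the number of nonzero coefficients, which in our application is exponentially large. We replace this number by a local condition.

Let $N\ge3$ and $\mathcal H=a_0^\perp\subset\bc^N$. This space does not depend on $A$. The vectors
$$a_\omega=a_{\omega_1}\otimes\dots\otimes a_{\omega_k},\quad(\omega\in\{1,\dots,N-1\}^k),$$
form an ONB of $\mathcal H^{\otimes k}$. We write $\dist(\omega,\omega')$ for the number of positions at which two words differ. Fix $0<\kappa<1$.

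\begin{definition}\label{defprom}
Let $h=\sum_\omega c_\omega a_\omega\in\mathcal H^{\otimes k}$. The word $\omega$ is {\it prominent} for $h$ and $A$ if
$$\sum_{\omega'}\kappa^{\dist(\omega,\omega')}|c_{\omega'}|^2\le k^8|c_\omega|^2.$$
For $1\le i<N$, let $h_i^A$ be the sum of $c_\omega a_\omega$ over the prominent words in which the digit $i$ occurs at least $k/N$ times.

Two matrices $A,A'\in\U$ are {\it close} if $|\langle a_j,a_j'\rangle|\ge1/2$ and $|\langle a_j,a_m'\rangle|\le\kappa/2$ for all $j$ and all $m\ne j$.
\end{definition}

\begin{theorem}\label{thunc}
If $A$ and $A'$ are close, then for all $h\in\mathcal H^{\otimes k}$ and $1\le i<N$,
$$\big|\big\langle h_i^A,h_i^{A'}\big\rangle\big|\le k^8\,|\langle a_i,a_i'\rangle|^{k/N}\,\|h_i^A\|\,\|h_i^{A'}\|.$$
\end{theorem}

\begin{proof}
Write $h_i^A=\sum_{\omega\in\Lambda}c_\omega a_\omega$ and $h_i^{A'}=\sum_{\omega\in\Lambda'}c'_\omega a'_\omega$, and let $\mu=|\langle a_i,a_i'\rangle|$. The number $|\langle a_\omega,a'_{\omega'}\rangle|$ is a product of $k$ factors, each at most $1$. A position where both words have the digit $i$ contributes $\mu$. A position where they differ contributes at most $\kappa/2\le\mu\kappa$. Hence
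$$\big|\big\langle h_i^A,h_i^{A'}\big\rangle\big|\le\mu^{k/N}\sum_{\omega\in\Lambda,\ \omega'\in\Lambda'}\kappa^{\dist(\omega,\omega')}|c_\omega|\,|c'_{\omega'}|.$$
The kernel $\kappa^{\dist(\omega,\omega')}$ is positive definite, being a tensor power of the matrix with $1$ on the diagonal and $\kappa$ elsewhere. Apply the Cauchy--Schwarz inequality for this kernel. By symmetry and prominence,
$$\sum_{\omega,\omega'\in\Lambda}\kappa^{\dist(\omega,\omega')}|c_\omega c_{\omega'}|\le\sum_{\omega,\omega'\in\Lambda}\kappa^{\dist(\omega,\omega')}|c_{\omega'}|^2\le k^8\|h_i^A\|^2,$$
and the same holds for $A'$.
\end{proof}

Let $\mathbb P$ be the projective space of $\mathcal H$, which has real dimension $2N-4$. The distance between the points defined by unit vectors $v,v'$ is $(1-|\langle v,v'\rangle|^2)^{1/2}$. Put $\varepsilon_K=K^{-1/2}\log K$.

\begin{corollary}\label{corunc}
There is $K_0$, depending only on $N$, with the following property. Let $K_0\le K\le k<2K$. Suppose $A^1,\dots,A^R$ are pairwise close, and their $i$-th rows are $\varepsilon_K$-separated in $\mathbb P$. Then
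$$\sum_{m=1}^R\|h_i^{A^m}\|^2\le2\|h\|^2,\quad(h\in\mathcal H^{\otimes k}).$$
\end{corollary}

\begin{proof}
Comparing volumes gives $R\le C_NK^N$. Let $\Sigma$ be the sum on the left and $u=\sum_mh_i^{A^m}$. By Theorem \ref{thunc},
$$\|u\|^2\le\Big(1+R(2K)^8e^{-(\log K)^2/(2N)}\Big)\Sigma\le2\Sigma$$
for large $K$. Each $h_i^{A^m}$ is an orthogonal projection of $h$, so $\Sigma=\ip{h}{u}\le\|h\|\sqrt{2\Sigma}$.
\end{proof}

\section{Carleson's theorem for almost every matrix}\label{s5}

For $N=2$ the basis is the classical Walsh system up to unimodular constants, and Billard's theorem applies. So we keep $N\ge3$.

\begin{definition}
A matrix $A\in\U$ is {\it generic} if it has no zero entries and none of the rows $a_1,\dots,a_{N-1}$ is flat.
\end{definition}

The generic matrices form an open set of full measure. Indeed, each of these rows is uniformly distributed on the unit sphere of $\mathcal H$, where the equations $v_l=0$ and $|v_0|=|v_1|$ define null sets. The same is true within the real matrices in $\U$, with the Haar measure of $O(N-1)$.

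\begin{theorem}\label{thmain}
Let $f\in L^2[0,1]$. There is a set $Z_f\subset\mathbb P$ of Hausdorff dimension at most $1$ such that
\begin{equation}\label{eqconv}
\sum_{n=0}^\infty\ip{f}{W_n^A}W_n^A(x)=f(x)\quad\mbox{for a.e. }x,
\end{equation}
for every generic $A$ whose rows $a_1,\dots,a_{N-1}$ lie outside $Z_f$. In particular, \eqref{eqconv} holds for almost every $A\in\U$. If $N\ge4$, it also holds for almost every real $A\in\U$.
\end{theorem}

Cover the generic matrices by countably many open sets $\mathcal V$ of generic matrices, each with a number $\kappa\in(0,1)$, such that
\begin{enumerate}
\item $|a_{il}|^2\ge\kappa$ for all entries of all $A\in\mathcal V$;
\item any two matrices in $\mathcal V$ are close;
\item Lemma \ref{lemgain} holds with one constant on $\mathcal V$.
\end{enumerate}
It is enough to construct $Z_f$ for one $\mathcal V$. Constants $C$ now depend only on $\mathcal V$ and $\kappa$.

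Consider all tiles $(y|\omega)$ for which the first term of $\omega$ is nonzero, with no bound on $p$. These include the tiles $b_i$ in \eqref{eqT}, since there $i>j\ge0$. The {\it weight} of such a tile is the number of nonzero terms of $\omega$. For generic $A$ the weight of $b_i$ is $z(b)+1$. Two tiles belong to the same {\it class} if they have the same $y$ and their nonzero terms occupy the same positions.

The functions $w_\tau$ of a class of weight $k$ span a space which {\it does not depend on $A$}. If the level is $q$ and the positions are $m_1,\dots,m_k$, this space is the image of $\mathcal H^{\otimes k}$ under the isometry
$$v^1\otimes\dots\otimes v^k\mapsto\prod_{m\le q}\sqrt N\,\delta_{x_m,y_m}\prod_{s=1}^k\sqrt N\,v^s_{x_{m_s}},$$
which sends the vectors $a_\omega$ to the functions $w_\tau$. So the projection of $f$ defines, for each class, a vector $h\in\mathcal H^{\otimes k}$ independent of $A$. We call a tile prominent if the corresponding word is prominent for $h$ and $A$.

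Distinct classes of the same weight $k$ are orthogonal. This is clear if they have the same level. If their levels are $q<q'$, the first has at most $k-1$ nonzero terms beyond position $q'$ and the second has $k$. So at some position one has the row $a_0$ and the other a row orthogonal to it. Thus
\begin{equation}\label{eqclass}
\sum_{\text{classes of weight }k}\|h\|^2=\sum_{\tau\text{ of weight }k}|F_\tau|^2\le\|f\|_2^2.
\end{equation}
For $K=1,2,4,\dots$, let $\mathcal E_K(f,A)$ be the sum of $|F_\tau|^2$ over the prominent tiles with weight in $[K,2K)$.

\begin{proposition}\label{prmax}
For $A\in\mathcal V$ and $f\in L^2[0,1]$,
\begin{equation}\label{eqmax}
\Big\|\sup_n|S_nf|\Big\|_1\le C\|f\|_2+C\sum_KK^{-1/4}\,\mathcal E_K(f,A)^{1/2}.
\end{equation}
If the right side is finite, then $S_nf\to f$ a.e.
\end{proposition}

\begin{proof}
By \eqref{eqlin} it is enough to bound $\|Tf\|_1$ uniformly in $p$. Apply \eqref{eqdual} and Lemma \ref{lemgain} with $|g|\le1$. They show that the terms of \eqref{eqT} in which $b_i$ is prominent, with weight in $[K,2K)$, have a sum of $L^1$ norm at most $CK^{-1/4}\mathcal E_K(f,A)^{1/2}$.

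Now fix $k\ge1$ and digits $j<i$. Let $R$ be the sum of $F_{b_i}w_{b_i}\chi_{E_{b_j}}$ over the butterflies for which $b_i$ has weight $k$ and is not prominent. To obtain \eqref{eqmax} we prove
\begin{equation}\label{eqR}
\|R\|_1\le Ck^{-2}\|f\|_2.
\end{equation}

For two tiles in one class, (i) gives $|w_{\tau'}|^2\ge\kappa^{\dist(\tau,\tau')}|w_\tau|^2$ pointwise. So if $\tau$ has weight $k$ and is not prominent, then
\begin{equation}\label{eqsmall}
|F_\tau w_\tau|^2\le k^{-8}\sum_{\tau'\text{ in the class of }\tau}|F_{\tau'}w_{\tau'}|^2.
\end{equation}
Let $\Theta^2$ be the sum of $|F_\tau w_\tau|^2$ over all tiles of weight $k$. By \eqref{eqclass}, $\|\Theta\|_2\le\|f\|_2$.

Let $\nu<N^p$ be an integer with exactly $k-1$ nonzero digits. Let $q(\nu)$ be the number of digits below its lowest nonzero digit, with $q(0)=p$. For $0\le q<q(\nu)$, let $\Delta_{\nu,q}$ be the sum of $F_\tau w_\tau$ over the non-prominent tiles $\tau=(y|i\,\nu_{q+2}\nu_{q+3}\dots)$ with $|y|=q$. It has the form
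$$\Delta_{\nu,q}(x)=\sqrt N\,a_{ix_{q+1}}\,\pi_{\nu,q}(x),\qquad\pi_{\nu,q}(x)=W_\nu(x)\,\phi_{\nu,q}(x_1,\dots,x_q).$$
The function $W_\nu$ depends only on the digits beyond $q(\nu)$, and the entries of $a_i$ have sum zero. Once those digits are fixed, $(\Delta_{\nu,q})_q$ is therefore a martingale difference sequence and $\pi_{\nu,q}$ is predictable. Let $M_\nu$ be the maximal function of this martingale, and let $s_\nu^2=\sum_q|\pi_{\nu,q}|^2$. Different values of $q$ involve different classes. So (i), \eqref{eqsmall} and \eqref{eqclass} give
\begin{equation}\label{eqs}
s_\nu\le Ck^{-4}\Theta,\qquad\sum_\nu\|s_\nu\|_2^2\le\|f\|_2^2.
\end{equation}

If $R(x)\ne0$, let $\nu$ be obtained from $\xi(x)$ by keeping only its $k-1$ highest nonzero digits. Then $R(x)$ is the sum of $\Delta_{\nu,q}(x)$ over an interval of values of $q$. For $j=0$ this interval corresponds to the run of zeros of $\xi(x)$ below those digits, and for $j\ne0$ it has at most one point. Hence $|R|\le2\max_\nu M_\nu$.

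For $\sigma>0$, stop the martingale by keeping $\Delta_{\nu,q}$ only when $\sum_{q'\le q}|\pi_{\nu,q'}|^2\le\sigma^2$. This changes nothing on $\{s_\nu\le\sigma\}$, and the stopped square function is at most $\sqrt N\min(\sigma,s_\nu)$. By the inequalities of Doob and Burkholder \cite{Bur}, the $L^4$ norm of a martingale maximal function is at most an absolute constant times that of the square function. Thus
$$|\{M_\nu>t,\ s_\nu\le\sigma\}|\le Ct^{-4}\sigma^2\|s_\nu\|_2^2.$$
With \eqref{eqs} we get
$$|\{\max_\nu M_\nu>t\}|\le C\big(k^{-8}\sigma^{-2}+t^{-4}\sigma^2\big)\|f\|_2^2.$$
For $\sigma=tk^{-2}$ the right side is at most $Ck^{-4}t^{-2}\|f\|_2^2$. The left side is also at most $1$, and integration in $t$ gives \eqref{eqR}.

Suppose finally that the series in \eqref{eqmax} converges. The span of each class is either contained in $V_p$ or orthogonal to it. So $\mathcal E_K(f-S_{N^p}f,A)$ is a tail of the convergent sum $\mathcal E_K(f,A)$, and it decreases to $0$ as $p\to\infty$. For every $p$,
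$$\limsup_n|S_nf-f|\le\sup_n|S_n(f-S_{N^p}f)|+|f-S_{N^p}f|.$$
By \eqref{eqmax} and dominated convergence, the right side tends to $0$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}]
Assume $\|f\|_2=1$. Let $\mathcal E_{K,i}(A)$ be the sum of $\|h_i^A\|^2$ over the classes with weight in $[K,2K)$. Every word of length $k$ contains some digit at least $k/N$ times, so $\mathcal E_K(f,A)\le\sum_i\mathcal E_{K,i}(A)$. For dyadic $K\ge K_0$ define
$$Z_{K,i}=\Big\{a_i:\ A\in\mathcal V,\ \ \mathcal E_{K,i}(A)>\frac{\sqrt K}{(\log K)^4}\Big\}\subset\mathbb P.$$
Take $\varepsilon_K$-separated points of $Z_{K,i}$, and corresponding matrices $A^1,\dots,A^R$. By Corollary \ref{corunc} and \eqref{eqclass},
$$R\,\frac{\sqrt K}{(\log K)^4}\le\sum_{m=1}^R\mathcal E_{K,i}(A^m)\le2K.$$
So $Z_{K,i}$ is covered by at most $2\sqrt K(\log K)^4$ balls of radius $\varepsilon_K$. For each $s>1$ the sum of $\sqrt K(\log K)^4\varepsilon_K^s$ over dyadic $K$ converges. Therefore
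$$Z_f=\bigcup_{i=1}^{N-1}\limsup_{K\to\infty}Z_{K,i}$$
has Hausdorff dimension at most $1$. If $A\in\mathcal V$ has no row in $Z_f$, then
$$K^{-1/4}\mathcal E_K(f,A)^{1/2}\le\sqrt N(\log K)^{-2}$$
for all large dyadic $K$. This is summable, so Proposition \ref{prmax} gives \eqref{eqconv}.

Under the Haar measure, each row $a_i$, $i\geq1$, is distributed according to the normalized volume of $\mathbb P$, which has dimension $2N-4\ge2$. In the real case it is distributed according to the volume of a real projective space of dimension $N-2$, which is at least $2$ for $N\ge4$. In both cases $Z_f$ is a null set.
\end{proof}

\section{Divergent generalized Walsh series}\label{s6}

The classical Walsh series converges a.e.\ in $L^r$ for all $r>1$. In contrast, Theorem \ref{thmain} fails for every $r<2$.

\begin{theorem}\label{thLr}
Let $N\ge3$. There is a function $f\in\bigcap_{r<2}L^r[0,1]$ such that, for every $A\in\U$ with a row which is not flat,
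$$\sup_n\big|\ip{f}{W_n^A}W_n^A(x)\big|=\infty\quad\mbox{for a.e. }x.$$
\end{theorem}

\begin{proof}
We view a row $a_i$ as the function $m=\sqrt Na_i$ on the set of digits, with the uniform probability. Let $m$ be non-flat, $1<r<2$ and $1/r+1/r'=1$. H\"older's inequality is then strict: $\|m\|_r\|m\|_{r'}>1$. Hence there are $\varphi$ with $\|\varphi\|_r=1$ and $0<\theta<1$ such that $\psi=\theta|\ip{\varphi}{m}m|$ has $\|\psi\|_r>1$. For all $m'$ in a neighborhood $\mathcal O$ of $m$ we have $|\ip{\varphi}{m'}m'|\ge\psi$ pointwise.

The function $\psi^{\otimes k}$ takes at most $(k+1)^N$ values. So there is $t>0$ such that $\beta=P(\psi^{\otimes k}\ge t)$ satisfies
$$t^r\beta\ge(k+1)^{-N}\|\psi\|_r^{rk}.$$
Let $u$ be the sum of $\lceil1/\beta\rceil$ copies of $t^{-1}\big(\varphi^{\otimes k}-\int\varphi^{\otimes k}\big)$, placed on disjoint blocks of $k$ digits. Independent real variables with mean zero satisfy $\|\sum X_m\|_r^r\le2\sum\|X_m\|_r^r$ \cite{vBE}. Thus $\|u\|_r^r\le C/(t^r\beta)$, which tends to $0$ as $k\to\infty$.

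On a set of measure at least $1-1/e$, determined by the digits in these blocks, we have $\psi^{\otimes k}\ge t$ in some block. Suppose $A$ has a row in $\mathcal O$, and let $W_n^A$ be the function which uses this row throughout that block and $a_0$ elsewhere. Then $|\ip{u}{W_n^A}W_n^A(x)|\ge1$.

The non-flat unit vectors of $\mathcal H$ form an increasing union of compact sets, indexed by $s\geq2$. Cover the $s$-th set by finitely many neighborhoods as above, with $r=2-1/s$. We obtain a sequence $(r_j,\mathcal O_j)$ with $r_j\to2$, such that each non-flat row lies in infinitely many $\mathcal O_j$. Choose the corresponding functions $u_j$ on disjoint sets of digits, with $\|u_j\|_{r_j}\le2^{-j}$. Each $u_j$ is bounded, so $f=\sum_jju_j$ converges in every $L^r$, $r<2$. The coefficients of $ju_j$ used above are not changed by the other summands, which are independent of it and have mean zero. For a given $A$, apply the second Borel--Cantelli lemma to the indices $j$ for which $\mathcal O_j$ contains a row of $A$.
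\end{proof}

\begin{example}\label{exrot}
Let $p\ge2$, $s=p^{-1/2}$, $c=\sqrt{1-s^2}$, and
$$B_p=\begin{pmatrix}
\frac12&\frac12&\frac12&\frac12\\[3pt]
\frac c{\sqrt2}&-\frac c{\sqrt2}&\frac s{\sqrt2}&-\frac s{\sqrt2}\\[3pt]
-\frac s{\sqrt2}&\frac s{\sqrt2}&\frac c{\sqrt2}&-\frac c{\sqrt2}\\[3pt]
\frac12&\frac12&-\frac12&-\frac12
\end{pmatrix}.$$
The limit $B_\infty$ of these matrices is the $4\times4$ matrix used in the compression experiments of \cite[Section 6]{DPSi}. The vector $\varphi=(1,-1,1,-1)$ is the sum of its projections on rows $1$ and $2$,
$$\varphi_1=(c+s)(c,-c,s,-s),\qquad\varphi_2=(c-s)(-s,s,c,-c).$$
Let $u(x)=\prod_{k\le p}\varphi(x_k)$, so that $|u|=1$. For $k\le p$ put $\xi_k=1$ and $\epsilon_k=1$ if $x_k\in\{0,1\}$, and put $\xi_k=2$ and $\epsilon_k=-1$ otherwise. Let $\xi(x)$ be the integer with these digits. Grouping the $n<\xi(x)$ by the highest digit at which they differ from $\xi(x)$, we find
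$$Y(x):=\frac{S_{\xi(x)}u(x)}{u(x)}=s(c+s)\sum_{k:\ \epsilon_k=-1}\ \prod_{k<m\le p}c(c+\epsilon_ms).$$
All the terms are nonnegative. The factors $c(c+\epsilon_ms)$ are independent, with mean $c^2$ and $L^2$ norm $c$. Hence
$$\int_0^1Y\ge\frac s2\sum_{m=0}^{p-1}c^{2m}\ge\frac{\sqrt p}4,\qquad\|Y\|_2\le\sqrt{2p}.$$
By the Paley--Zygmund inequality,
\begin{equation}\label{eqlower}
\big|\{S_p^*u\ge\sqrt p/8\}\big|\ge\frac1{128}.
\end{equation}
So the order $\sqrt p$ in Theorem \ref{thlog} is exact, and the constant in Theorem \ref{thquarter} must depend on $A$.
\end{example}

\begin{theorem}\label{thdiv}
Let $\lambda(n)\ge0$ be nondecreasing, with $\lambda(n)=o(\log n)$. There are a convergent sequence of real matrices $A_k\in\mathcal U_4$ and a continuous function $f$ on $[0,1]$ such that, for the associated basis,
$$\sum_n|\ip{f}{W_n}|^2\lambda(n)<\infty\quad\mbox{and}\quad\sup_n|S_nf(x)|=\infty\mbox{ for a.e. }x.$$
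\end{theorem}

\begin{proof}
We will choose integers $p_j\ge4^j$ with $p_{j+1}\ge2p_j$. Let $A_k=B_{p_j}$ for $p_j<k\le2p_j$, and $A_k=B_\infty$ for all other $k$. Put
$$u_j(x)=\prod_{p_j<k\le2p_j}\varphi(x_k),\qquad v_j(x)=u_j(x)\big(1-\cos(2\pi4^{2p_j}x)\big),$$
and $f=\sum_jjp_j^{-1/2}v_j$. The function $v_j$ is bounded by $2$, is Lipschitz with constant $2\pi4^{2p_j}$, and has conditional expectation $u_j$ on $V_{2p_j}$. In particular $f$ is continuous.

A function $v$ with Lipschitz constant $L$ satisfies $\|v-S_{4^q}v\|_2\le L4^{-q}$, whatever the matrices are. Therefore
$$\sum_n|\ip{v_j}{W_n}|^2\lambda(n)\le4\lambda(4^{2p_j})+4\pi^2\sum_{q\ge2p_j}\lambda(4^{q+1})16^{2p_j-q}=o(p_j).$$
Also, $h_j=\sum_{i<j}ip_i^{-1/2}v_i$ has a Lipschitz constant $L_j$ which does not depend on $p_j$. By Theorem \ref{thlog},
$$\big\|S^*_{2p_j}(h_j-S_{4^{p_j}}h_j)\big\|_2\le(1+4\sqrt{p_j}\,)L_j4^{-p_j}.$$
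Choose $p_j$ so large that the first bound is at most $4^{-j}p_j$ and the second is at most $2^{-j}$. The condition on the coefficients of $f$ follows from Minkowski's inequality.

Let $4^{p_j}\le n\le4^{2p_j}$. Then $S_nv_i=0$ for $i>j$, so
$$S_nf=jp_j^{-1/2}S_nu_j+S_{4^{p_j}}h_j+S_n(h_j-S_{4^{p_j}}h_j).$$
The second term is uniformly bounded. The maximum over $n$ of the third tends to $0$ a.e. By \eqref{eqlower}, shifted by $p_j$ digits, the maximum of the first is at least $j/8$ on a set of measure at least $1/128$, determined by the digits $x_k$ with $p_j<k\le2p_j$. These sets are independent, so almost every $x$ lies in infinitely many of them.
\end{proof}

Theorem \ref{thmain} does not settle the real $3\times3$ matrices, whose rows vary in a space of dimension exactly one. More generally, the following question remains open: for a fixed generic $A$, does \eqref{eqconv} hold for all $f\in L^2[0,1]$? By Theorems \ref{thLr} and \ref{thdiv}, a proof would have to work at the exponent $2$ exactly, and could not apply to arbitrary sequences of matrices.

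\end{document}
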